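# The Truncated Descent HS Method with Armijo Line Search and Its Worst-Case Complexity on Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

Cheng and Zhang (2009) proved that the three-term HS (TTHS) method with the Armijo line search converges on uniformly convex functions. They also introduced a truncated TTHS method with a restart threshold $c$. We study how many Armijo iterations the two methods need to reduce the objective error by a factor $\varepsilon\le 1/2$ on uniformly convex functions with Lipschitz gradient and condition number $\kappa$. The worst case is taken over all dimensions, $\kappa$ is large, $c$ is small, and the initial trial step is at least a suitable constant divided by the Lipschitz constant. For the truncated method we construct examples that need $\Omega(\kappa\min\{\kappa,1/c\}^{1/2}\log(1/\varepsilon))$ iterations, and we prove that the exponent $1/2$ is sharp. For the TTHS method, and for Zhang's earlier truncation of it, the worst case is $\Theta(\kappa^2\log(1/\varepsilon))$.

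## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ is uniformly convex with modulus $\mu>0$, that is, $f-\mu\|\cdot\|^2/2$ is convex, and its gradient $g$ is $L$-Lipschitz. We denote this class by $\mathcal F_{\mu,L}$, the minimum value by $f^*$, and the condition number by $\kappa=L/\mu$. A conjugate gradient method starts with $d_0=-g_0$ and iterates

$$x_{k+1}=x_k+\alpha_kd_k. \tag{1.2}$$

We write $g_k=g(x_k)$, $s_k=\alpha_kd_k$, and $y_k=g_{k+1}-g_k$. Given $\bar\alpha>0$ and $\rho,\delta\in(0,1)$, the Armijo line search takes the largest $\alpha_k\in\{\bar\alpha\rho^j:\ j=0,1,\ldots\}$ for which

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k. \tag{1.3}$$

The *complexity* $N$ of a method is the supremum, over $n$, $f\in\mathcal F_{\mu,L}$, and $x_0$, of the first index $k$ with

$$f(x_k)-f^*\le\varepsilon\,(f(x_0)-f^*). \tag{1.4}$$

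The HS method [1] need not generate descent directions. Zhang [2] (see also [3]) added a third term that guarantees descent under any line search, and restarted the resulting TTHS method whenever the observed curvature is small. Cheng and Zhang [4] showed that no restart is needed for uniformly convex functions under (1.3). Their estimate of the direction amounts to $\|d_k\|\le(1+2\kappa)\|g_k\|$, which leads to $N=O(\kappa^3\log(1/\varepsilon))$ when $\bar\alpha L\ge1$. Following the PRP+ method of Gilbert and Nocedal [5], they also proposed a different truncation, with a threshold $c$, and analyzed it for general functions under the strong Wolfe line search. Neither of their theorems states a rate.

Complexity bounds have since been obtained for conjugate gradient methods with other safeguards by Chan-Renous-Legoubin and Royer [6] and by Neumaier et al. [7]. Hamana and Narushima [8] gave rates for a proximal extension of the TTHS method. The closest result is due to Das Gupta et al. [9]. They proved an $O(\kappa^2\log(1/\varepsilon))$ bound for the PRP method with exact line search, which coincides with the TTHS method under that search, and computed worst cases for up to four iterations. Kuruzov et al. [10] prescribed whole trajectories and interpolated them to show that several subspace methods are not accelerated. We know of no published lower bound that is superlinear in $\kappa$ for either method of [4].

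In this paper, we determine how far the Armijo result of [4] can be strengthened, and how much the truncation of [4] gains in the same setting. Put

$$\nu=\max\{c,1/\kappa\}. \tag{1.5}$$

For $\varepsilon\le1/2$, sufficiently large $\bar\alpha L$ and $\kappa$, and sufficiently small $c\ge 0$, we obtain the following bounds on $N/\log(1/\varepsilon)$, up to constant factors. Here $\gamma>0$ is arbitrary.

| Method | Lower bound | Upper bound |
|---|---|---|
| TTHS, with or without the truncation of [2] | $\kappa^2$ | $\kappa^2$ |
| Truncated method of [4] | $\kappa\nu^{-1/2}$ | $\kappa\nu^{-1/2-\gamma}$ |

Thus, discarding negative HS parameters already lowers the exponent of $\kappa$ from $2$ to $3/2$. A fixed threshold $c>0$ lowers it to $1$, with a constant of order $c^{-1/2+o(1)}$ as $c\to0$. The dimension of our examples grows with $\kappa$ and $1/\varepsilon$.

Section 2 states the methods and proves the upper bounds. Section 3 constructs the examples.

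## 2. Global Complexity Analysis

With $R_k=d_k^Ty_k$, the TTHS direction is

$$d_{k+1}=-g_{k+1}+\beta_{k+1}d_k-\theta_{k+1}y_k,\qquad \beta_{k+1}=\frac{g_{k+1}^Ty_k}{R_k},\quad \theta_{k+1}=\frac{g_{k+1}^Td_k}{R_k}. \tag{2.1}$$

A *restart* replaces it by $-g_{k+1}$. With or without restarts,

$$g_k^Td_k=-\|g_k\|^2,\qquad \theta_{k+1}=1-\frac{\|g_k\|^2}{R_k}. \tag{2.2}$$

Zhang's truncation restarts when $s_k^Ty_k<\varepsilon_1\|g_k\|^r\|s_k\|^2$, where $\varepsilon_1,r>0$. Since $R_k>0$ on $\mathcal F_{\mu,L}$, the truncation [4, (2.26)] reads

$$d_{k+1}=\begin{cases}\text{the direction (2.1)},&\text{if } g_{k+1}^Ty_k\ge c\|g_{k+1}\|^2,\\ -g_{k+1},&\text{otherwise.}\end{cases} \tag{2.3}$$

We call this the method (2.3). We also allow $c=0$, which only discards negative $\beta_{k+1}$. All indices below precede termination, so $g_k\ne0$.

**Assumption 2.1.** We have $f\in\mathcal F_{\mu,L}$, $0\le c\le1$, and $0<\varepsilon\le1/2$. The step lengths are given by (1.3) with $\bar\alpha L\ge1$.

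Replacing $(f,\bar\alpha)$ by $(f/L,\bar\alpha L)$ does not change the iterates of (2.1) or (2.3), so we take $L=1$ in this section. We use the standard inequalities [11, Section 2.1]

$$s_k^Ty_k\ge\max\{\|y_k\|^2,\ \|s_k\|^2/\kappa\},\qquad \|y_k\|^2\le2\left(f(x_{k+1})-f(x_k)-g_k^Ts_k\right), \tag{2.4}$$

and $\|g_k\|^2\ge2(f(x_k)-f^*)/\kappa$. Let $t_k=\|d_k\|/\|g_k\|\ge1$ and $q=\rho(1-\delta)$.

**Lemma 2.2.** *Under Assumption 2.1, the TTHS method with any restart rule satisfies*

$$t_{k+1}\le\frac{\|s_k\|\|y_k\|}{s_k^Ty_k}\le\sqrt\kappa,\qquad \alpha_k\ge\frac q{t_k^2},\qquad \|y_k\|^2\le2\alpha_k\|g_k\|^2. \tag{2.5}$$

*Moreover, (1.4) holds as soon as*

$$\sum_{i<k}\alpha_i\ge\frac{\kappa}{2\delta}\log\frac1\varepsilon. \tag{2.6}$$

*Proof.* The direction (2.1) equals $-(I+W)g_{k+1}$, where $W=(y_ks_k^T-s_ky_k^T)/s_k^Ty_k$. This matrix is skew-symmetric, and its norm is the tangent of the angle between $s_k$ and $y_k$. Hence $t_{k+1}^2\le1+\|W\|^2$, which with (2.4) gives the first estimate. After a restart, $t_{k+1}=1$.

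Every step length up to $2(1-\delta)/t_k^2$ satisfies (1.3), and $\bar\alpha\ge1$. This gives the second estimate. The third follows from (2.2) and (2.4). Finally, by (1.3), iteration $i$ multiplies $f-f^*$ by at most $1-2\delta\alpha_i/\kappa$. □

Since $\alpha_k\ge q/\kappa$, we obtain an Armijo counterpart of the bound in [9].

**Theorem 2.3.** *Under Assumption 2.1, the TTHS method with any restart rule has $N\le\lceil\kappa^2\log(1/\varepsilon)/(2\delta q)\rceil$.*

We now turn to the method (2.3).

**Lemma 2.4.** *Under Assumption 2.1, the method (2.3) satisfies $t_{k+1}\le\nu^{-1}\exp(2\alpha_k)\,t_k$. If $d_{k+1}$ is not a restart, then $\alpha_k\ge q\nu^2/8$.*

*Proof.* If $\nu=1/\kappa$, both claims follow from (2.5). After a restart the first claim is trivial. So let $\nu=c$ and suppose there is no restart. Then $\|y_k\|\ge c\|g_{k+1}\|\ge c\|g_k\|-\|y_k\|$, so $\|y_k\|\ge c\|g_k\|/2$. By (2.4) and (2.5), $\alpha_k\ge c^2/8$ and $t_{k+1}\le\|s_k\|/\|y_k\|\le2\alpha_kt_k/c$. □

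Fix $\eta\in(0,1/4)$ and put

$$m=\lceil\nu^{-\eta}\rceil,\qquad a=\sqrt\nu/m^4. \tag{2.7}$$

A block $I=\{k_0,\ldots,k_0+m\}$ is called *slow* if $\alpha_i\le a$ for all $i\in I$. In the rest of this section, $O(\cdot)$ and $o(\cdot)$ refer to $\nu\to0$. They, and the phrase "$\nu$ is small," depend only on $\rho,\delta,\eta$.

Let $\nu$ be small. By (2.5), in a slow block every $t_i$ exceeds $1$, so no direction is a restart. Also $\|g_i\|/\|g_l\|=1+o(1)$ for $i,l\in I$, because $m\sqrt a\to0$.

The next lemma starts from an observation of [5], also used in [4]: when $\beta_k\ge0$, the normalized directions change slowly. We show that the iterates then cannot get around a trial point that the line search has rejected.

**Lemma 2.5.** *Let Assumption 2.1 hold and let $\nu$ be small. Suppose that $k<j$ lie in a slow block of the method (2.3) and that $t_i\ge t_k/m$ for $k\le i\le j$. Then*

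$$\sum_{i=k}^{j-1}\|s_i\|\le\frac2\rho\|s_k\|. \tag{2.8}$$

*Proof.* After a rescaling $f\mapsto\lambda^2f(\cdot/\lambda)$, we may assume $\|g_k\|=1$. Put $u_i=d_i/\|d_i\|$. For $k\le i<j$, let $B_i=\max\{1,\beta_{i+1}\}$. We have

$$R_i\ge\alpha_i\|d_i\|^2/\kappa\ge q\|g_i\|^2/\kappa,\qquad \beta_{i+1}R_i\ge c\|g_{i+1}\|^2.$$

Hence $1/R_i=O(B_i/\nu)$. Since $\|y_i\|^2\le\alpha_iR_i$, formulas (2.1) and (2.2) give

$$\|d_{i+1}-\beta_{i+1}d_i\|\le\|g_{i+1}\|+\|y_i\|+\|g_i\|^2\sqrt{\alpha_i/R_i}=O\left(B_i\left(1+\sqrt{a/\nu}\right)\right).$$

Because $\beta_{i+1}\ge0$, the triangle inequality yields

$$\|u_{i+1}-u_i\|\le\frac{2\|d_{i+1}-\beta_{i+1}d_i\|}{\max\{\|d_{i+1}\|,\beta_{i+1}\|d_i\|\}},$$

and the denominator is at least $B_it_k/(2m)$. Therefore, for $k\le i,l\le j$,

$$\|u_i-u_l\|=O(\Phi),\qquad \Phi=\frac{m^2(1+\sqrt{a/\nu})}{t_k},\qquad m\sqrt a\,\Phi=\frac{m\nu^{1/4}+1/m}{t_k}=\frac{o(1)}{t_k}. \tag{2.9}$$

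For $k\le i<j$, (2.5) gives $\|y_i\|=O(\sqrt a)$ and $0<u_i^Ty_i\le\|y_i\|/t_{i+1}\le\|y_i\|\Phi$. Thus $u_l^Ty_i=O(\sqrt a\,\Phi)$. Summing over $i$, we get

$$u_l^T(g_j-g_k)=o(1)/t_k,\qquad k\le l\le j. \tag{2.10}$$

Since $\alpha_k<\bar\alpha$, the step $\alpha_k/\rho$ was rejected. By the mean and intermediate value theorems, there is a point $z=x_k+\alpha'd_k$ with $0<\alpha'\le\alpha_k/\rho$ and $g(z)^Td_k=-\delta$. The vector $w=g(z)-g_k$ satisfies $w^Tu_k=(1-\delta)/t_k$ and, as in (2.4), $\|w\|^2\le w^T(z-x_k)\le a/\rho$. By (2.9) and (2.10),

$$(g(z)-g_j)^Tu_l=\frac{1-\delta+o(1)}{t_k},\qquad k\le l\le j.$$

Convexity gives $(g(z)-g_j)^T(z-x_j)\ge0$, where $z-x_j=\alpha'\|d_k\|u_k-\sum_{l=k}^{j-1}\|s_l\|u_l$. Hence $\sum_{l=k}^{j-1}\|s_l\|\le(1+o(1))\|s_k\|/\rho$. □

**Lemma 2.6.** *Let Assumption 2.1 hold and let $\nu$ be small. Every slow block of the method (2.3) satisfies $t_{k_0+m}\le t_{k_0}/2$.*

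*Proof.* By Lemma 2.4, for indices $i,l$ of the block other than the last,

$$\frac{\|s_i\|/t_i}{\|s_l\|/t_l}=\frac{\alpha_i\|g_i\|}{\alpha_l\|g_l\|}=O(a\nu^{-2})=o(\nu^{-2}). \tag{2.11}$$

We first show that $t_j\le\nu^{-3}t_i$ for $i\le j$ in the block. Let $k$ minimize $t$ on $\{i,\ldots,j\}$. We may assume $k<j$. Then (2.8) and (2.11) give $t_{j-1}=o(\nu^{-2})t_k$, and Lemma 2.4 proves the claim.

Suppose now that $t_{k_0+m}>t_{k_0}/2$. By the claim, any two $t_i$ in the block have ratio at most $\nu^{-7}$. By (2.11), any two $\|s_i\|$ with $k_0\le i<k_0+m$ have ratio at most $\nu^{-9}$. Define the *level* of $i$ as $\lfloor\log_m(t_i/\min_{l\in I}t_l)\rfloor$. It lies between $0$ and $7/\eta$.

Consider an interval in $I$, with last index $j$, on which all levels are at least $h$. Let $k_1<\cdots<k_r<j$ be its indices of level $h$ other than $j$, and put $S_p=\sum_{l=k_p}^{j-1}\|s_l\|$. Lemma 2.5 applies to each $k_p$, so $S_{p+1}\le S_p-\|s_{k_p}\|\le(1-\rho/2)S_p$. Hence

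$$\|s_{k_r}\|\le(1-\rho/2)^{r-1}\frac2\rho\|s_{k_1}\|.$$

The interval therefore has at most $Q=O(\log(1/\nu))$ indices of level $h$. Removing them leaves at most $Q+1$ intervals on which all levels are at least $h+1$. Induction on the level gives $m\le(Q+1)^{1+7/\eta}$. For small $\nu$, this contradicts $m\ge\nu^{-\eta}$. □

**Theorem 2.7.** *Let Assumption 2.1 hold. For every $\gamma>0$ there is $C=C(\rho,\delta,\gamma)$ such that the method (2.3) has*

$$N\le C\kappa\,\nu^{-1/2-\gamma}\log(1/\varepsilon). \tag{2.12}$$

*Proof.* Take $\eta=\min\{\gamma/7,1/5\}$. By Lemmas 2.2 and 2.4, $\alpha_k+\alpha_{k+1}\ge q\nu^2/8$ for all $k$. In view of (2.6), this proves (2.12) unless $\nu$ is small.

For small $\nu$, consider the blocks $\{im,\ldots,(i+1)m\}$ with $0\le i<B$. Put $A=\sum_{k=0}^{Bm}\alpha_k$, and let $B'$ be the number of these blocks that are not slow. Then $B'\le2A/a$. Since $t_0=1$, Lemmas 2.4 and 2.6 give

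$$0\le\log t_{Bm}\le-(B-B')\log2+B'm\log(1/\nu)+2A.$$

Thus $B=O(m^2A/a)$. Consequently, (2.6) holds after $O(m^3a^{-1}\kappa\log(1/\varepsilon))$ iterations, and $m^3/a=O(\nu^{-1/2-7\eta})$. □

## 3. Worst-Case Examples

We prescribe the iterates, gradients, and function values, and then find a function that fits them. For this we use the theorem of Taylor et al. [12, Theorem 4]. For $0<\mu'<L'$, finitely many triples $(x_k,g_k,f_k)$ are the points, gradients, and values of a function in $\mathcal F_{\mu',L'}$ if and only if, for all $k,l$,

$$f_l-f_k-g_k^T\Delta x\ge\frac{1}{2(1-\mu'/L')}\left(\frac{\|\Delta g\|^2}{L'}+\mu'\|\Delta x\|^2-\frac{2\mu'}{L'}\Delta g^T\Delta x\right),$$

where $\Delta x=x_l-x_k$ and $\Delta g=g_l-g_k$.

**Lemma 3.1.** *Let $0<\omega\le1/2$ and $0<\tau\le1$. Let a finite sequence $(x_k,g_k,f_k)$ with $g_k\neq0$ satisfy (1.2), where $\alpha_k\in\{1,\rho,\rho^2,\ldots\}$, $d_0=-g_0$, and the directions follow (2.1), respectively (2.3). Let $\mathcal C$ be the convex hull of the points. Suppose that*

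$$f_l-f_k-g_k^T(x_l-x_k)\ge\omega\left(\|g_l-g_k\|^2+\tau\|x_l-x_k\|^2\right) \tag{3.1}$$

*for all $k,l$, and that every step satisfies*

$$f_{k+1}\le f_k-\delta\alpha_k\|g_k\|^2, \tag{3.2}$$

$$\operatorname{dist}(x_k+s_k/\rho,\ \mathcal C)^2\ge\omega\alpha_k\|g_k\|^2. \tag{3.3}$$

*If $\bar\alpha L\ge3/(\rho\omega)$ and $\tau\kappa\ge3/(\rho\omega)^2$, then there is $f\in\mathcal F_{\mu,L}$ on which the method with the line search (1.3) generates these points. The values $f(x_k)$ are a fixed positive multiple of $f_k$.*

*Proof.* Adding (3.1) for $(k,l)$ and $(l,k)$ shows that $\Delta g^T\Delta x\ge0$. Hence the data are interpolated by some $\phi\in\mathcal F_{\omega\tau,1/\omega}$. Put

$$\psi=\phi+\frac{1}{\rho\omega}\operatorname{dist}(\cdot,\mathcal C)^2,\qquad L_0=\frac3{\rho\omega}.$$

Then $\psi\in\mathcal F_{\omega\tau,L_0}$, and $\psi$ interpolates the same data. Convexity of $\phi$, (2.2), and (3.3) give $\psi(x_k+s_k/\rho)\ge f_k$. By convexity of $\psi$, every step length of at least $\alpha_k/\rho$ is rejected. By (3.2), $\alpha_k$ is accepted.

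Choose $i\ge0$ with $L_0/L\le\bar\alpha\rho^i<L_0/(\rho L)$, and set $f=\psi/(\bar\alpha\rho^i)$. Then $f\in\mathcal F_{\mu,L}$. Its trial points are $x_k+\rho^{j-i}d_k$ for $j\ge0$, and the tests (1.3) and (2.3) have the same outcomes as for $\psi$. □

Fix $b\in(0,1/2]$, depending only on $\delta$, such that $\Gamma=1+2b^2$ satisfies $\delta\Gamma<1$. For orthonormal vectors $e,e_0,e_1,\ldots$, define

$$G_j=-e+b(e_j-e_{j+1}),\qquad P_j=2e+b(e_{j+1}-e_{j-1})+\frac{1-b^2}{3b}(2e_j-e_{j-1}-e_{j+1}). \tag{3.4}$$

Then $\|G_j\|^2=\Gamma$. Suppose that a step along $d=-G_{j-1}$ changes the gradient from $G_{j-1}$ to $G_j$. Then $d^Ty=G_j^Ty=3b^2$, and (2.1) gives the direction $P_j$. Between such long steps we will insert many short ones.

Let $\xi$ and $\alpha$ be powers of $\rho$, and let $\tau>0$. Put $\chi=\alpha^2$ for the method (2.3) and $\chi=\alpha$ for the TTHS method. We assume

$$\alpha\le\xi^4,\qquad \tau\le\xi\chi,\qquad c\le\xi\chi\ \text{ (for the method (2.3))}, \tag{3.5}$$

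and set $M=\lfloor\xi^2/\alpha\rfloor$. From now on, the constants in $O(\cdot)$, $\gtrsim$, and $\asymp$ depend only on $\rho$ and $\delta$, and $\xi$ is small relative to these constants.

**Lemma 3.2.** *Assume (3.5). Let $j\ge1$, let $Z$ be an $M$-dimensional space orthogonal to $e,e_0,e_1,\ldots$, and put $V=\operatorname{span}\{e_j,e_{j+1}\}\oplus Z$. Let a tilde denote projection onto $Z^\perp$. Suppose that*

$$x_0=0,\quad f_0=0,\quad g_0=G_j,\quad d_0\perp Z,\quad g_0^Td_0=-\|g_0\|^2,\quad \|d_0-P_j\|\le\xi.$$

*Take $\alpha_0=\xi$ and $\alpha_1=\cdots=\alpha_M=\alpha$. For either method there are $g_i,f_i$, $1\le i\le M+1$, such that the resulting points and directions have the following properties.*

(i) *$g_i-G_j\in V$ for $i\le M$, $g_{M+1}=g_M+\tau s_M$, and $d_{M+1}=-g_{M+1}$.*

(ii) *$\|g_i-G_j\|=O(\xi^2)$, $\|x_i\|+|f_i|=O(\xi)$, and $\|\tilde d_i\|=O(1)$ for all $i$.*

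(iii) *Inequalities (3.1) and (3.2) hold with $\omega=\xi^3$.*

(iv) *For $1\le l\le M$ there is $n_l\in Z$ with $\|n_l\|=O(1)$, $n_l^Tg_{M+1}=O(\xi\sqrt\alpha)$, and $n_l^T(x_l+s_l/\rho-x_i)\gtrsim\sqrt\alpha$ for all $i$.*

(v) *If $v$ is orthogonal to $e$ and $V$, then $v^Td_i=O(|v^Td_0|)$ for $i\le M$.*

*Proof.* We choose $y_0,\ldots,y_{M-1}\in V$ below and put $y_M=\tau s_M$. Since $y_M$ is parallel to $d_M$, the last two terms of (2.1) cancel in $d_{M+1}$, and (i) follows. For $v$ as in (v), we will have $v^Td_{i+1}=\beta_{i+1}v^Td_i$ for $i<M$, so (v) only requires bounded products $\beta_1\cdots\beta_i$.

Steps 1 and 2 treat the two methods. Each proves (iv), (v), the bounds on $x_i$ and $\tilde d_i$, and the estimates

$$\begin{gathered}0<R_i=O(\chi)\ \ (0\le i<M),\qquad \|s_i\|^2=O(\alpha)\ \ (1\le i\le M),\\ \|y_0\|^2=O(\chi),\qquad \|y_i\|^2=O(\alpha\chi)\ \ (1\le i<M),\end{gathered} \tag{3.6}$$

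$$y_l^Td_i\gtrsim\chi\qquad(1\le l<M,\ 0\le i\le M), \tag{3.7}$$

$$y_0^Ts_0\gtrsim\xi^2\chi,\qquad y_0^T(x_i-x_1)\ge-y_0^Ts_0/4\qquad(1\le i\le M+1). \tag{3.8}$$

Step 3 deduces the rest.

*Step 1. The method (2.3).* Here each short step turns into a new dimension. Let $z_1,\ldots,z_M$ be an orthonormal basis of $Z$, and set

$$y_i=\alpha^2e_j+\alpha^{3/2}z_{i+1},\qquad 0\le i<M.$$

Then $\|g_i\|^2=\Gamma+O(\alpha)$ and $g_{i+1}^Ty_i=\alpha^2(b+(i+1)\alpha^2+\alpha)$. By (3.5), none of $d_1,\ldots,d_M$ is a restart.

Put $\pi_i=e_j^Td_i$ and $p=e_j^TP_j=2(1-b^2)/(3b)$. Since $d_i\perp z_{i+1}$, (2.1) and (2.2) give

$$R_i=\alpha^2\pi_i,\qquad \pi_{i+1}=\frac{\|g_i\|^2}{\pi_i}+\alpha-\alpha^2.$$

As long as $\pi_i$ is within a factor $2$ of $p$ or $\Gamma/p$, we have $\pi_{i+2}=\pi_i+O(\alpha)$. Since $M\alpha\le\xi^2$, induction gives $\pi_i=p+O(\xi)$ for even $i\le M$ and $\pi_i=\Gamma/p+O(\xi)$ for odd $i\le M$. As $b/p\le1/2$ and $bp/\Gamma\le2/3$, it follows that

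$$0<\beta_{i+1}=\frac{b+O(\alpha)}{\pi_i}\le\frac34,\qquad -\theta_{i+1}\asymp\alpha^{-2}.$$

This proves (v). Also $\tilde d_{i+1}=\beta_{i+1}\tilde d_i+O(1)$, so $\|\tilde d_i\|=O(1)$.

We have $z_l^Td_i=0$ for $i<l$, and $\sigma_l:=z_l^Td_l\asymp\alpha^{-1/2}$. For $l\le i<M$, the recurrence reads $z_l^Td_{i+1}=\beta_{i+1}z_l^Td_i-\alpha^{3/2}$. Hence

$$z_l^Td_i=\sigma_l\beta_{l+1}\cdots\beta_i+O(\alpha^{3/2}),\qquad l\le i\le M. \tag{3.9}$$

It follows that $\|d_i\|^2=O(1/\alpha)$, which completes (3.6). It also follows that $z_l^Tx_i=O(\sqrt\alpha)$, so $\|x_i\|=O(\xi+\sqrt{M\alpha})=O(\xi)$. Furthermore, $y_l^Td_i\ge\alpha^2\pi_i-O(\alpha^3)\gtrsim\alpha^2$ for $0\le l<M$ and $0\le i\le M$. This proves (3.7) and (3.8).

Finally, take $n_M=z_M$ and $n_l=z_l-(\beta_{l+1}\sigma_l/\sigma_{l+1})z_{l+1}$ for $l<M$. By (3.9), up to an error $O(\alpha^{3/2})$, the product $n_l^Td_i$ equals $\sigma_l$ for $i=l$ and $0$ for the other $i\le M$. Therefore

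$$n_l^T(x_l+s_l/\rho-x_i)\ge(1/\rho-1)\alpha\sigma_l-O(\alpha^{3/2})\gtrsim\sqrt\alpha.$$

Since $n_l^Tg_{M+1}=O(\alpha^{3/2})$, (iv) holds.

*Step 2. The TTHS method.* Here the short steps zigzag with $\beta_i=-1$. Let $z\in Z$ be a unit vector, and put $w=(3e_j+4e_{j+1})/5$. By (3.4), $h:=-w^TG_j=b/5>0$ and $w^TP_j>0$, so $\pi:=w^Td_0\asymp1$. Set

$$y_0=\xi\alpha w+\xi\sqrt\alpha\,z.$$

Then $R_0=\xi\alpha\pi$, $\beta_1=O(1)$, $\|\tilde d_1\|=O(1)$, and $\sigma:=z^Td_1\asymp\alpha^{-1/2}$.

For $1\le i<M$, set $y_i=\alpha w+\zeta_iz$, where $\zeta_i$ is the root of smaller modulus of

$$\zeta^2+\zeta\,z^T(d_i+g_i)+\alpha w^T(d_i+g_i)+\alpha^2=0. \tag{3.10}$$

This equation says that $(d_i+g_{i+1})^Ty_i=0$, that is, $\beta_{i+1}=-1$. Fix a constant $K=O(1)$ exceeding $\|\tilde d_1\|+\sqrt\Gamma+\Gamma/h+1$. We show by induction that, for $1\le i\le M$,

$$\|\tilde d_i\|\le K,\qquad |z^Td_i|\ge\sigma/2,\qquad |z^Tg_i|\le\sqrt\alpha. \tag{3.11}$$

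This holds for $i=1$. Under (3.11), the root $\zeta_i$ is real and $O(\alpha^{3/2})$. With $h_i=-w^Tg_i=h+O(\xi^2)$, we get $R_i=-g_{i+1}^Ty_i=\alpha h_i+O(\alpha^2)$. Since $d_{i+1}+d_i=-g_{i+1}-y_i+\|g_i\|^2y_i/R_i$,

$$\tilde d_{i+1}+\tilde d_i=-\tilde g_i+\frac{\|\tilde g_i\|^2}{h_i}w+O(\alpha),\qquad z^T(d_{i+1}+d_i)=O(\sqrt\alpha). \tag{3.12}$$

Both $\tilde g_i$ and $h_i$ change by $O(\alpha)$ per step, so $\tilde d_{i+1}-\tilde d_{i-1}=O(\alpha)$ for $i\ge2$. Summing over at most $M$ steps gives

$$\begin{gathered}\|\tilde d_{i+1}\|\le\|\tilde d_1\|+\sqrt\Gamma+\Gamma/h+O(\xi^2),\\ z^Td_{i+1}=(-1)^i\sigma+O(\xi^2\alpha^{-1/2}),\qquad z^Tg_{i+1}=O(\xi\sqrt\alpha).\end{gathered}$$

This closes the induction and proves (3.6) and (v).

For (3.7), let $1\le l<M$. We have $y_l^Td_0=\alpha\pi$ and $y_l^Td_l=R_l\gtrsim\alpha$. By (2.1) and (2.2),

$$y_l^Td_{l+1}=\left(\|g_l\|^2/R_l-1\right)\|y_l\|^2\gtrsim\alpha.$$

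By (3.12), $y_l^T(d_{i+2}-d_i)=O(\alpha^2)$ for $1\le i\le M-2$. Hence each $y_l^Td_i$ with $1\le i\le M$ is within $O(\xi^2\alpha)$ of $y_l^Td_l$ or $y_l^Td_{l+1}$, and (3.7) follows.

We have $z^Tx_0=z^Tx_1=0$. By (3.12), for $1\le i\le M+1$,

$$z^Tx_i=O(\xi^2\sqrt\alpha)\quad(i\text{ odd}),\qquad z^Tx_i=\alpha\sigma+O(\xi^2\sqrt\alpha)\quad(i\text{ even}).$$

Thus $\|x_i\|=O(\xi)$, and (iv) holds with $n_l=(-1)^{l-1}z$. Moreover, $y_0^T(x_i-x_1)\ge-O(\xi^3\alpha)$, whereas $y_0^Ts_0=\xi^2\alpha\pi$. This is (3.8).

*Step 3. The function values.* For either method, define

$$f_{i+1}=f_i+\tfrac12(g_i+g_{i+1})^Ts_i=f_i-\alpha_i\left(\|g_i\|^2-R_i/2\right).$$

Since $R_M=O(\tau)$, (3.5) and (3.6) give (3.2) and the remaining bounds in (ii). For $k<l$, with all sums over $k\le i,i'<l$,

$$\begin{aligned}f_l-f_k-g_k^T(x_l-x_k)&=\tfrac12\sum_iy_i^Ts_i+\sum_{i<i'}y_i^Ts_{i'},\\ f_k-f_l-g_l^T(x_k-x_l)&=\tfrac12\sum_iy_i^Ts_i+\sum_{i>i'}y_i^Ts_{i'}.\end{aligned} \tag{3.13}$$

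Let $r$ be the number of indices in $\{k,\ldots,l-1\}\cap\{1,\ldots,M-1\}$. We group the terms of either expression by the index of $y$.

- By (3.7), the terms with $1\le i<M$ are positive, and their sum is $\gtrsim\alpha\chi r^2$.
- If $k=0$, the terms with $i=0$ have sum $\gtrsim\xi^2\chi$, by (3.8).
- If $l=M+1$, the terms with $i=M$ are $\tau\|s_M\|^2/2$ and at most one term $\tau s_M^Ts_{i'}=O(\xi\alpha\chi)$ for each other index $i'$. For $i'=0$, this bound uses $d_0\perp Z$. These error terms are absorbed by the first two groups.

Both expressions in (3.13) are therefore $\gtrsim\xi^2E$, where

$$E=\chi\,1_{\{k=0\}}+\alpha\chi r^2+\tau\|s_M\|^2\,1_{\{l=M+1\}}.$$

By (3.6), $\|g_l-g_k\|^2+\tau\|x_l-x_k\|^2=O(E)$. This proves (3.1) with $\omega=\xi^3$. □

Joining copies of this construction gives the lower bounds.

**Theorem 3.3.** *For all $\rho,\delta\in(0,1)$ there is $C_0=C_0(\rho,\delta)$ with the following property. Let the step lengths be given by (1.3) with $\bar\alpha L\ge C_0$, and let $0<\varepsilon\le1/2$.*

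(i) *If $\kappa\ge C_0$ and $0\le c\le1/C_0$, then the method (2.3) has*

$$N\ge C_0^{-1}\kappa\,\nu^{-1/2}\log(1/\varepsilon). \tag{3.14}$$

(ii) *If $\kappa\ge C_0$, then the TTHS method, with or without Zhang's truncation, has*

$$N\ge C_0^{-1}\kappa^2\log(1/\varepsilon). \tag{3.15}$$

*Proof.* We first assume (3.5) and build an infinite sequence, each finite initial part of which satisfies (3.1)–(3.3) with $\omega=\xi^3$. There are five steps.

*Step 1. The stages.* Let $Z_1,Z_2,\ldots$ be mutually orthogonal $M$-dimensional spaces, orthogonal to $e,e_0,e_1,\ldots$. Put $Z_0=\{0\}$ and $V_j=\operatorname{span}\{e_j,e_{j+1}\}\oplus Z_j$.

Stage $j$ begins at a point $X_j$. With $\lambda_j=-\tau e^TX_j$, we assign to this point the gradient $\lambda_jG_j$ and the value $\lambda_j^2/(2\tau)$. Stage $0$ consists of the single point $X_0=-e/\tau+be_0$. For $j\ge1$, stage $j$ consists of the triples

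$$\left(X_j+\lambda_jx_i,\ \ \lambda_jg_i,\ \ \lambda_j^2/(2\tau)+\lambda_j^2f_i\right),\qquad 0\le i\le M+1.$$

Here $(x_i,g_i,f_i)$ come from Lemma 3.2 with $Z=Z_j$, and $\lambda_jd_0$ is the direction that the method computes at $X_j$.

Let $\hat x_j$ and $\hat g_j$ be the last point and gradient of stage $j$. The direction there is $-\hat g_j$, and we take the unit step $X_{j+1}=\hat x_j-\hat g_j$. By Lemma 3.2(ii),

$$\hat g_j=\lambda_j(G_j+O(\xi^2)),\qquad \lambda_{j+1}=\lambda_j\left(1-\tau+O(\xi\tau)\right). \tag{3.16}$$

By the computation after (3.4), there is no restart at $X_{j+1}$, and the direction there is $\lambda_{j+1}(P_{j+1}+O(\xi^2))$. It is orthogonal to $Z_{j+1}$. Thus Lemma 3.2 applies at every stage.

*Step 2. The location of the points.* Let $v\in\operatorname{span}\{e_j\}\oplus Z_j$ and $l>j$. Then $v$ is orthogonal to $e$ and $V_l$. At $X_l$ the coefficients $\beta$ and $\theta$ are $O(1)$, so the first direction $d$ of stage $l$ satisfies $v^Td=O(|v^T\hat g_{l-1}|)$. By Lemma 3.2(i) and (v), $v^Tx$ varies by $O(\xi|v^T\hat g_{l-1}|)$ within stage $l$, and $v^T\hat g_l=O(\tau|v^T\hat g_{l-1}|)$. Summing a geometric series gives

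$$v^T(x-X_{j+1})=O(\xi|v^T\hat g_j|)\quad\text{for every point } x\text{ after stage } j. \tag{3.17}$$

For $j\ge1$, the coordinate $e_j^Tx$ vanishes up to $X_{j-1}$. It is $O(\xi\lambda_j)$ in stage $j-1$. The unit step into stage $j$ raises it by $\lambda_j(b+O(\xi))$, and the unit step out of stage $j$ lowers it by $\lambda_j(b+O(\xi))$. With (3.17) and the choice of $X_0$, we obtain for all $j\ge0$

$$e_j^Tx=\begin{cases}\lambda_j(b+O(\xi)),&\text{if } x\text{ is in stage } j,\\ O(\xi\lambda_j),&\text{otherwise.}\end{cases} \tag{3.18}$$

Applying (3.17) also to the unit vectors of $Z_j$, we see that the projection of every point onto $V_j$ has norm $O(\lambda_j)$.

*Step 3. Inequality (3.1).* Within a stage this is Lemma 3.2(iii). Let $(x,g,F)$ belong to stage $j$ and $(x',g',F')$ to stage $l\ne j$. Put

$$\Delta=|\lambda_l-\lambda_j|,\qquad H=\lambda_j^2+\Delta^2/\tau.$$

Then $\lambda_l^2\le2H$. By (3.16), $\lambda_i\asymp(\lambda_i-\lambda_{i+1})/\tau$, and so $\|x'-x\|=O(\Delta/\tau)$. Hence

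$$\|g'-g\|^2+\tau\|x'-x\|^2=O(H).$$

By Lemma 3.2(i) and (ii), $g-\lambda_jG_j$ is the sum of a vector in $V_j$ of norm $O(\xi^2\lambda_j)$ and a vector of norm $O(\xi\tau\lambda_j)$. By Step 2, its product with $x'-x$ is $O(\xi H)$. Also $F=\lambda_j^2/(2\tau)+O(\xi\lambda_j^2)$ and $e^Tx=-\lambda_j/\tau+O(\xi\lambda_j)$, and likewise for $F'$ and $x'$. Using (3.18), we conclude that

$$\begin{aligned}F'-F-g^T(x'-x)&=\frac{\Delta^2}{2\tau}+\lambda_jb(e_j-e_{j+1})^T(x-x')+O(\xi H)\\&\ge\frac{\Delta^2}{2\tau}+b^2\lambda_j^2-O(\xi H)\gtrsim H.\end{aligned}$$

*Step 4. Inequalities (3.2) and (3.3).* The unit step out of stage $j$ lowers the value by $\lambda_j^2(1+O(\xi))$, while $\|\hat g_j\|^2=\lambda_j^2(\Gamma+O(\xi))$. Since $\delta\Gamma<1$, it satisfies (3.2). The other steps do so by Lemma 3.2(iii).

For (3.3), we separate each trial point $x_k+s_k/\rho$ from all points of the sequence by a linear functional of norm $O(1)$.

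- For the unit step into stage $j$, the trial point has $e_j$-coordinate $\lambda_j(b/\rho+O(\xi))$. By (3.18), the margin is $\gtrsim\lambda_j$.
- For the first step of stage $j$, we again use $e_j$. Measured from $X_j$, the trial point has coordinate $\lambda_j(\xi p/\rho+O(\xi^2))$, where $p=e_j^TP_j>0$. The points of stage $j$ have coordinate at most $\lambda_j(\xi p+O(\xi^2))$, because $\|\tilde d_i\|=O(1)$. By (3.18), the points of the other stages lie lower still. The margin is $\gtrsim\xi\lambda_j$.
- For short step $l$ of stage $j$, we use $n_l$ from Lemma 3.2(iv). Points of earlier stages satisfy $n_l^Tx=0=n_l^TX_j$. By (3.17), points of later stages satisfy $n_l^T(x-\hat x_j)=O(|n_l^T\hat g_j|)=O(\xi\sqrt\alpha\lambda_j)$. The margin is $\gtrsim\sqrt\alpha\lambda_j$.

In each case the squared distance to the convex hull is $\gtrsim\xi\alpha_k\|g_k\|^2$, which gives (3.3).

*Step 5. The number of iterations.* Fix $\xi=\xi(\rho,\delta)$ so small that all the above holds. Constants may now depend on $\xi$. Put $\tau=3/(\rho^2\xi^6\kappa)$, and let $\alpha$ be the smallest power of $\rho$ for which the conditions on $\tau$ and $c$ in (3.5) hold. Then

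$$\alpha\asymp\sqrt\nu\ \text{ for the method (2.3)},\qquad \alpha\asymp1/\kappa\ \text{ for the TTHS method}.$$

For large $C_0$ we have $\alpha\le\xi^4$ and $\bar\alpha L\ge3/(\rho\xi^3)$.

Let $J=\lfloor\log(1/\varepsilon)/(5\tau)\rfloor\ge2$. By (3.16), $\lambda_J^2\ge(1-2\tau)^{2J}>\varepsilon$, and $\lambda_j\to0$. Cut the sequence at $X_{J'}$, with $J'>J$ large, and apply Lemma 3.1 in the finite-dimensional span of the data. Since $f^*\le f(X_{J'})$,

$$\frac{f(X_J)-f^*}{f(X_0)-f^*}\ge\frac{\lambda_J^2-\lambda_{J'}^2}{1-\lambda_{J'}^2}>\varepsilon.$$

The method is monotone and takes more than $(J-1)M\gtrsim\kappa\alpha^{-1}\log(1/\varepsilon)$ iterations to reach $X_J$. This proves (3.14), and (3.15) for the untruncated method.

Finally, replace $f$ by $\lambda^2f(\cdot/\lambda)$ and $X_0$ by $\lambda X_0$. This preserves $\mu$, $L$, the step lengths, and the relative errors. For small $\lambda>0$, all the finitely many gradients satisfy $\varepsilon_1\|g_k\|^r\le\mu$, so Zhang's test never causes a restart along the example. □

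**Remark 3.4.** The separation between the methods depends on the line search. Suppose that the steps instead satisfy the Wolfe conditions, namely inequality (1.3) and $g_{k+1}^Td_k\ge\sigma g_k^Td_k$ with $\sigma\in(\delta,1)$, and normalize $L=1$. The first estimate in (2.5) and (2.4) give $t_{k+1}^2\le\alpha_kt_k^2/(1-\sigma)$. The geometric mean of $\alpha_0,\ldots,\alpha_k$, and hence their arithmetic mean, is then at least $1-\sigma$. By (2.6), $N=O(\kappa\log(1/\varepsilon))$ for every restart rule. Our lower bounds therefore do not apply to the experiments in [4], which used an approximate Wolfe search.

**Remark 3.5.** Theorems 2.7 and 3.3 determine the exponent of $\nu$ for the method (2.3). They do not decide whether the factor $\nu^{-\gamma}$ in (2.12) can be removed.
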